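\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{How Many Moments Can a GMM Game Control?\\ Sharp Thresholds for Empirical Likelihood with Bounded Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepGMM writes optimally weighted GMM as a game between a model and a critic, with the aim of using very many moment conditions. We ask how many moments such a game can use. We take a parameter of fixed dimension, a smooth concave payoff, and a critic that ranges over the span of $m$ smooth moments whose vector has norm $O(\sqrt m)$ and a well-conditioned covariance. Under strong identification, the logarithmic payoff, which gives empirical likelihood, is asymptotically normal and efficient whenever $m=o(n^{3/4})$. Earlier results needed at least $m=o(n^{1/2})$. More generally, suppose the concentration parameter has order $\mu^2$ in every direction, $\mu^2/\sqrt m\to\infty$, and the score variance is nondegenerate. Then normality holds without bias correction if $m^2=o(n(\mu+\sqrt m))$. With many weak moments, $\mu^2\asymp m$, this allows $m=o(n^{2/3})$ in place of the known $o(n^{1/3})$. The same holds for every payoff that matches the logarithm to third order. For all other payoffs, including continuously updated GMM, $m=o(n^{1/2})$ suffices. A linear instrumental variable model shows that a first-order bias appears at each of these boundaries, in the last case provided $\mu^2\ge m$.
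\end{abstract}

\section{Introduction}

A valid instrument supplies as many moment conditions as we care to write down, and each added moment can only lower the classical asymptotic variance. In a sample of size $n$, however, each one is also an opportunity to overfit. Suppose, for example, that the instrument is an image, summarized by the $m$ features in the last hidden layer of a pretrained network. With $n=20{,}000$ observations, a layer of a few hundred units already has $m>\sqrt n$. This is outside the range of the existing distribution theory for optimally weighted estimators.

Bennett, Kallus and Schnabel \cite{BKS} identified the use of very many moments as a central obstacle for instrumental variable (IV) analysis. Their DeepGMM method rewrites the optimally weighted generalized method of moments (GMM) as a game, in which a critic searches for a violated moment and receives a quadratic payoff. They proved a consistency theorem and asked about the efficiency of the game and of its modifications. Their formulation suggests a specific way to study this. The critic always gains something by fitting noise. That gain harms the estimator only to the extent that it depends on the parameter, and this dependence is governed by the payoff.

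In this paper we carry out that analysis for critics that are linear in $m$ bounded moments, with a parameter of fixed dimension. The resulting games are the generalized empirical likelihood (GEL) estimators. They fall into two groups, according to whether the third derivative of the payoff matches that of the logarithm. Table~\ref{tab} shows two cases of the result. The logarithmic payoff passes the $\sqrt n$ barrier with no sample splitting, sparsity or bias correction, and with no structural assumption on the moments beyond norm and covariance bounds. Under strong identification it is efficient for all $m=o(n^{3/4})$, and no smooth concave payoff has a larger threshold.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Strong identification & Many weak moments\\
 & ($\mu^2\asymp n$) & ($\mu^2\asymp m$)\\
\midrule
Earlier GEL theory \cite{DIN,NW} & at most $o(n^{1/2})$ & $o(n^{1/3})$\\
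Quadratic or exponential payoff & $o(n^{1/2})$ & $o(n^{1/2})$\\
Logarithmic payoff & $o(n^{3/4})$ & $o(n^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Growth of $m$ that gives a centered normal limit. The last two rows hold under Assumptions~\ref{a:pay}--\ref{a:var}, and in each of their entries $o$ cannot be replaced by $O$. The earlier theory allows unbounded moments.}
\label{tab}
\end{table}

\section{Setup and Notation}

We observe independent copies $W_1,\dots,W_n$ of $W$. The parameter set $\Theta\subset\R^p$ is compact and convex, and an interior point $\theta_0$ satisfies
\[
\E\,\psi(W,\theta_0)=0,\qquad \psi(W,\theta)\in\R^m .
\]
The law of $W$, the function $\psi$ and the number $m$ may depend on $n$, while $\Theta$ and $\theta_0$ do not. The leading case is the IV model $Y=g(X;\theta_0)+\epsilon$ with $\E[\epsilon\mid Z]=0$. There
\begin{equation}\label{eq:iv}
\psi(W,\theta)=\phi(Z)\,(Y-g(X;\theta))
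\end{equation}
for a vector $\phi$ of features of the instrument.

We write $\E_n$ for the sample average, $\bar z=\E_nz$, and a prime for transposition. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n$, $m$ or $\theta$. Put
\[
\gamma(\theta)=\E\psi(W,\theta),\qquad \Sigma(\theta)=\Cov\psi(W,\theta),\qquad G=\partial\gamma(\theta_0)/\partial\theta'.
\]

\subsection{Existing results for many moments}

\textbf{Optimally weighted GMM.} For fixed $m$, inverse-covariance weighting is efficient \cite{Hansen}. DeepGMM evaluates the weights at a previous iterate and does not differentiate through them. With a linear critic it is therefore two-step or iterated GMM \cite[Lemma 1]{BKS}. Under endogeneity and strong identification, these estimators generally have a bias of order $m/n$ \cite{NS}, which matches the standard error at $m\asymp\sqrt n$. Bennett and Kallus \cite{BK} obtain efficiency by adding a regularizer that restrains the critic.

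\textbf{Generalized empirical likelihood.} This family contains empirical likelihood \cite{QL}, continuously updated GMM \cite{HHY} and exponential tilting \cite{KS}. Newey and Smith \cite{NS} computed their $1/n$ biases for fixed $m$. They found that the terms that grow with $m$ vanish for empirical likelihood, and for any payoff with the same third derivative. That cancellation is the starting point of our proof.

For growing $m$, Donald, Imbens and Newey \cite{DIN} proved efficiency under conditions that require at least $m^2/n\to0$; see also \cite{CCC}. Newey and Windmeijer \cite{NW} derived the limit law under many weak moments, assuming $m\lesssim\mu^2$ and a condition that implies $m^3/n\to0$. We know of no earlier result showing that the cancellation in \cite{NS} yields a centered normal limit for general moments beyond $m\asymp\sqrt n$.

\textbf{Jackknife methods.} One can instead remove each observation's influence on its own instrument. In linear IV models this permits $m$ proportional to $n$, with weights that are not adapted to heteroskedasticity \cite{HNWCS}. A nonparametric version appears in \cite{BKL}. Such estimators, like those based on sample splitting, lie outside the class studied here, and our negative results do not apply to them.

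\section{Methodology}

\subsection{GMM games}

Given a payoff function $\rho$, define the value of the game at $\theta$ by
\begin{equation}\label{eq:game}
L_n(\theta)=\sup_{\lambda\in\R^m}\E_n\,\rho\big(\lambda'\psi(W,\theta)\big).
\end{equation}
Let $\hat\theta\in\Theta$ be any estimator with $L_n(\hat\theta)\le\inf_\Theta L_n+o_p(1/n)$. In the IV model the critic is the function $\lambda'\phi(Z)$. We normalize $\rho(0)=0$ and
\[
\rho'(t)=1-t+a_2t^2+a_3t^3+a_4t^4+O(|t|^5).
\]
The quadratic payoff $t-t^2/2$ has $a_2=0$. It gives one half of the DeepGMM objective with the weights evaluated at $\theta$ itself. The exponential payoff $1-e^{-t}$ has $a_2=1/2$. The logarithmic payoff $\log(1+t)$, taken to be $-\infty$ for $t\le-1$, has $a_2=1$.

\subsection{Separating overfitting from signal}

Split the standardized moments into noise and signal:
\[
x(\theta)=\Sigma(\theta)^{-1/2}\big(\psi(W,\theta)-\gamma(\theta)\big),\qquad d(\theta)=\Sigma(\theta)^{-1/2}\gamma(\theta).
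\]
A linear change of $\lambda$ gives $L_n=\sup_\lambda\E_n\rho(\lambda'(x+d))$. We compare this with the \emph{noise game}
\[
N_n(\theta)=\sup_\lambda\E_n\,\rho(\lambda'x(\theta)),
\]
whose maximizer we call $\tilde\lambda(\theta)$. At every $\theta$ the vector $x$ has mean zero and identity covariance, so $N_n$ measures overfitting alone.

The following description is informal; the appendix gives the precise statements. Near $\theta_0$ we have $L_n\approx N_n+\tilde\lambda'd+|d|^2/2$, so there are two sources of bias. The first is the mean of $\tilde\lambda$, which is about $(a_2-1)\tau/n$ with $\tau=\E[x|x|^2]$. The second is the slope in $\theta$ of the mean of $N_n$. That mean is about $m/(2n)+\mathcal B(x)/n^2$, where
\begin{equation}\label{eq:bart}
\mathcal B(x)=\big(a_2+\tfrac34a_3\big)K+\tfrac12(1-a_2)^2|\tau|^2+\big(\tfrac12-\tfrac53a_2+a_2^2\big)T,
\end{equation}
$K=\E|x|^4$, and $T=\sum_{j,k,l}(\E x_jx_kx_l)^2$, the sum being over coordinates. For the logarithm, $2\mathcal B/m$ is the Bartlett coefficient of \cite{DHR}.

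The leading term $m/(2n)$ does not depend on $\theta$ and is harmless. Removing the first source of bias forces $a_2=1$. The coefficient of $T$ then equals $-1/6$, whatever the higher derivatives of $\rho$. Since $T$ can be of order $m^2$, a slope of order $m^2/n^2$ remains.

\subsection{Asymptotic normality}

Call a function $z=z(W)\in\R^m$ \emph{admissible} if $|z|\le C\sqrt m$ everywhere and $\E zz'\preceq CI$. With all quantities evaluated at $\theta_0$, define
\[
U_k=\partial_k\psi-\E\partial_k\psi-\Cov(\partial_k\psi,\psi)\Sigma^{-1}\psi,\qquad \Lambda_{kl}=\E\,U_k'\Sigma^{-1}U_l,
\]
\[
H=nG'\Sigma^{-1}G,\qquad V=H^{-1}(H+\Lambda)H^{-1}.
\]
Here $H^{-1}$ is the classical efficient variance and $V$ is the many-weak-moment variance of \cite{NW}. We impose four assumptions, for all large $n$.

\begin{assumption}[Payoff]\label{a:pay}
The function $\rho:\R\to[-\infty,\infty)$ is fixed, concave, six times continuously differentiable near $0$, and normalized as above.
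\end{assumption}

\begin{assumption}[Bounded smooth moments]\label{a:mom}
The map $\theta\mapsto\psi(w,\theta)$ is twice continuously differentiable. Uniformly on $\Theta$, $\psi$ and its partial derivatives of orders one and two are admissible, and $\Sigma(\theta)\succeq I/C$.
\end{assumption}

\begin{assumption}[Identification strength]\label{a:id}
For some sequence $\mu>0$ with $\mu^2/\sqrt m\to\infty$, we have $|\gamma(\theta)|\ge\mu|\theta-\theta_0|/(C\sqrt n)$ on $\Theta$. The partial derivatives of $\gamma$ of orders one and two have norm at most $C\mu/\sqrt n$.
\end{assumption}

\begin{assumption}[Nondegenerate score]\label{a:var}
$H+\Lambda\succeq(\mu^2+m)I/C$.
\end{assumption}

\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:pay}--\ref{a:var} hold, and that
\[
A_n=|1-a_2|\frac{m}{\sqrt n}+\frac{m^2}{n(\mu+\sqrt m)}
\]
is bounded. Then there are deterministic vectors $B_n$ with $|V^{-1/2}B_n|\lesssim A_n$ such that
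\[
V^{-1/2}(\hat\theta-\theta_0-B_n)\Rightarrow N(0,I_p).
\]
In particular, if $A_n\to0$ then $V^{-1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I_p)$.
\end{theorem}

The theorem concerns the global minimizer and does not presuppose consistency. Assumption~\ref{a:mom} asks for no independence, sparsity or block structure among the moments. In the IV model it follows from bounded residuals and derivatives, bounded leverage, and a lower bound on the conditional variance.

Assumption~\ref{a:id} says that all eigenvalues of $H$ have order $\mu^2$. The requirement $\mu^2/\sqrt m\to\infty$ is the known boundary for consistent inference in linear models with many instruments \cite{MS}. Assumption~\ref{a:var} is automatic when $m\lesssim\mu^2$. Since $\|\Lambda\|\lesssim m$, the variance $V$ is equivalent to $H^{-1}$ when $m=o(\mu^2)$. This gives the following efficiency result.

\begin{corollary}\label{c:eff}
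Consider \eqref{eq:iv} with a fixed law of $(Z,X,Y)$, and suppose that:
\begin{enumerate}
\item[(i)] $g$ is twice continuously differentiable in $\theta$; $Y$, $g$ and these derivatives are bounded; and $\Var(Y-g(X;\theta)\mid Z)\ge1/C$ on $\Theta$;
\item[(ii)] $\theta_0$ is the only solution in $\Theta$ of $\E[Y-g(X;\theta)\mid Z]=0$, and $\mathcal I=\E[DD'/\Var(\epsilon\mid Z)]$ is nonsingular, where $D=\E[\nabla_\theta g(X;\theta_0)\mid Z]$;
\item[(iii)] $\E\phi\phi'=I$, $|\phi|^2\le Cm$, and the projections onto the span of $\phi$ converge strongly to the identity on $L^2(Z)$.
\end{enumerate}
If $\rho(t)=\log(1+t)$ and $m=o(n^{3/4})$, then $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\mathcal I^{-1})$.
\end{corollary}

The matrix $\mathcal I^{-1}$ is the semiparametric efficiency bound \cite{Cham}.

\section{Practical Considerations for Inference}

The usual tests remain valid over the same range of $m$. At the hypothesized value $\theta_0$, let $\hat\lambda$ be the maximizer in \eqref{eq:game}. Put $\hat\Omega=\E_n\psi\psi'$ and $\hat G=\E_n[\rho'(\hat\lambda'\psi)\,\partial\psi/\partial\theta']$. The score statistic of \cite{Kleib,GS} is
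\[
\mathrm{LM}=n\,\hat\lambda'\hat G\,(\hat G'\hat\Omega^{-1}\hat G)^{-1}\hat G'\hat\lambda .
\]

\begin{theorem}\label{t:test}
Suppose Assumptions~\ref{a:pay}--\ref{a:var} hold and $A_n\to0$. Then $\mathrm{LM}\Rightarrow\chi^2_p$. If also $m=o(\mu^2)$, then $2n(L_n(\theta_0)-L_n(\hat\theta))\Rightarrow\chi^2_p$.
\end{theorem}

Neither statistic requires knowledge of $\mu$. For a linear critic, changing from the quadratic to the logarithmic payoff keeps the inner problem concave. The model player must differentiate through the whole payoff, since these results do not cover frozen weights.

\section{Sharpness of the Thresholds}

One family of linear IV models shows that both terms of $A_n$ are needed. Let $Z$ be uniform on $[0,1]$, and let $\phi_j(Z)$ be $\sqrt m$ times the indicator of the $j$th of $m$ equal intervals. Let $\epsilon$ be independent of $Z$, with mean $0$, variance $1$, $\E\epsilon^3\neq0$, and a finite support of at least four points. The variables $1,\epsilon,\epsilon^2,\epsilon^3$ are then linearly independent, so there is a function $\zeta$ of $\epsilon$ with
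\[
\E\zeta=\E\zeta\epsilon=\E\zeta\epsilon^3=0,\qquad \E\zeta\epsilon^2=1 .
\]
Take $g(X;\theta)=\theta X$, $\Theta=[\theta_0-1,\theta_0+1]$, and
\begin{equation}\label{eq:ex}
X=\pi(1+Z)+\epsilon+\zeta,\qquad Y=\theta_0X+\epsilon,\qquad \pi=c_0\mu/\sqrt n .
\end{equation}

\begin{theorem}\label{t:sharp}
Let $\rho$ satisfy Assumption~\ref{a:pay}. Let $\mu^2\le n$, $\mu^2/\sqrt m\to\infty$ and $A_n\asymp1$. If $a_2\ne1$, suppose also that $\mu^2\ge m$. Then, for a small enough constant $c_0>0$, the model \eqref{eq:ex} satisfies Assumptions~\ref{a:mom}--\ref{a:var} and $\liminf|V^{-1/2}B_n|>0$. Hence $V^{-1/2}(\hat\theta-\theta_0)$ does not converge in law to $N(0,1)$.
\end{theorem}

When $\mu^2=n$, the law in \eqref{eq:ex} is fixed and satisfies (i)--(iii) of Corollary~\ref{c:eff}. So under strong identification the threshold of every payoff in Assumption~\ref{a:pay} is either $n^{3/4}$, when $a_2=1$, or $n^{1/2}$.

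\section{Conclusions}

\textbf{Other related literature and future work.} The exponent $3/4$ also arises in stratified and panel likelihood models, after an explicit bias correction \cite{Sart,HN}. There the nuisance parameters separate into independent blocks. For general Z-estimators, the jackknife has been shown to reach dimension roughly $n^{2/3}$ \cite{Lin}. GEL payoffs with kernel and neural critics were proposed in \cite{Kremer}.

Several questions remain open. Our results cover a trained last layer on features chosen independently of the sample, and do not cover hidden layers trained on the same data. We do not treat growing $p$, unbounded moments, or different identification strengths in different directions; the last two are allowed in \cite{NW}. For $a_2\neq1$ and $\mu^2=o(m)$, we do not claim that $m=o(\sqrt n)$ is necessary.

\textbf{Conclusions.} For bounded moments and linear critics, the number of moments that a GMM game can use depends on the third derivative of its payoff. Matching the logarithm raises the threshold from $n^{1/2}$ to $n^{3/4}$ under strong identification, and to $n^{2/3}$ under many weak moments. At those rates the skewness of the moments produces a bias that no higher derivative of the payoff removes.

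\appendix
\section{Omitted Proofs}

\subsection{Conventions and tools}

Until the proof of Theorem~\ref{t:main} is complete, its hypotheses are in force. Put
\[
h=\frac mn,\qquad \omega=\frac{\sqrt m}{n}=\sqrt{\frac hn},\qquad \kappa=\frac{\mu}{\sqrt n},\qquad \sigma=\frac{\kappa}{\sqrt n}+\omega,\qquad r=\frac{\sigma}{\kappa^2}.
\]
Admissibility gives $\|G\|\lesssim1$, so $\kappa\lesssim1$. The eigenvalues of $V$ have order $r^2$. Since $A_n$ is bounded and $\mu^2/\sqrt m\to\infty$,
\begin{equation}\label{eq:rates}
h^2\lesssim\sigma\lesssim n^{-1/2},\qquad |1-a_2|h\lesssim n^{-1/2},\qquad r\to0,\qquad \sqrt m\,\sigma/\kappa\to0 .
\end{equation}
For the last claim, note that $\sqrt m\sigma/\kappa=\sqrt h+h/\kappa$. If $\mu^2\ge m$, then $h/\kappa\le\sqrt h$. Otherwise $m^{3/2}\lesssim n$, and $h/\kappa\lesssim m^{1/4}/\mu$.

By Cauchy--Schwarz, $\Sigma$ has two derivatives bounded in operator norm. So does $\Sigma^{-1/2}$, by its contour integral representation. Hence $x$ and its first two derivatives are centered and admissible. With $\delta=\theta-\theta_0$, we can write
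\[
d(\theta)=\kappa J(\theta)\delta,\qquad J(\theta)=\kappa^{-1}\int_0^1\frac{\partial d}{\partial\theta'}(\theta_0+s\delta)\,ds .
\]
The matrix $J$ is bounded and Lipschitz. Also $|d|\asymp\kappa|\delta|$ and $n\kappa^2J(\theta_0)'J(\theta_0)=H$.

For each coordinate $k$ of $\theta$, let $u=u^{[k]}=\partial_kx-\E[(\partial_kx)x']\,x$. This vector and its first derivatives are centered and admissible, and $\E ux'=0$. At $\theta_0$ it equals $\Sigma^{-1/2}U_k$. We treat one coordinate at a time and usually drop the superscript.

We write $\xi\prec b$ if, for all $c,C>0$, we have $\Pr(|\xi|>n^{c}b)\le n^{-C}$ for large $n$. This is understood uniformly in $\theta$, in sample indices and in deterministic unit vectors $v$. The relation is preserved by products and by maxima of polynomially many terms. If $|\xi|/b$ is bounded by a power of $n$, it is equivalent to $\|\xi\|_{L^q}\lesssim n^cb$ for all $c,q$. Since $h\lesssim n^{-1/4}$, a factor $\sqrt h$ absorbs the loss $n^c$. For $f\in\R^n$ put $\|f\|_n^2=\E_nf^2$ and $\|f\|_\infty=\max_i|f_i|$.

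We use three standard bounds. First, for admissible $z,\tilde z$, the matrix Bernstein inequality \cite{Tropp} gives
\begin{equation}\label{eq:bern}
\|(\E_n-\E)z\tilde z'\|\prec\sqrt h .
\end{equation}
In particular, the $n\times m$ matrix $\mathbf z$ with rows $z_i'$ has $\|\mathbf z\|\prec\sqrt n$. Thus $\|f\|_n\prec b$ implies $|\E_n[zf]|\prec b$.

Second, let $F$ be a function of the sample, and let $F^{(i)}$ be any function that does not depend on $W_i$. For $q\ge2$,
\begin{equation}\label{eq:loo}
\|F-\E F\|_{L^q}\le C_q\Big\|\Big(\sum_i(F-F^{(i)})^2\Big)^{1/2}\Big\|_{L^q}.
\end{equation}
Indeed, the $i$th Doob martingale difference of $F$ equals that of $F-F^{(i)}$. Apply Burkholder's square function inequality \cite{Burk}, and then Stein's inequality \cite{Stein}. The latter says that, for any filtration, $(f_i)\mapsto(\E[f_i\mid\mathcal F_i])$ is bounded on $L^q(\ell^2)$ for $1<q<\infty$.

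Third, for centered admissible $z,\tilde z$,
\begin{equation}\label{eq:bil}
\|v'\bar z\|_{L^q}\lesssim n^{-1/2},\qquad \big\|\bar z'\bar{\tilde z}-\E[z'\tilde z]/n\big\|_{L^q}\lesssim\omega .
\end{equation}
The first bound is Rosenthal's inequality, with $\E|v'z|^q\lesssim m^{q/2-1}$. By that bound and independence, deleting one observation changes $\bar z'\bar{\tilde z}$ by $O(\sqrt h/n)$ in $L^q$. The second bound then follows from \eqref{eq:loo}. The same fluctuation bounds hold for the partial sums $\bar z_{<j}=n^{-1}\sum_{i<j}z_i$.

\subsection{Expectations indexed by graphs}

The cycle rank of a connected multigraph is the number of edges minus the number of vertices, plus one. The proof of the next lemma adapts the idea in \cite{MiSp} of reading a graph sum as a product of operators.

\begin{lemma}\label{l:graph}
Take a fixed connected multigraph, with loops allowed, of cycle rank $\ell$. Suppose all its bridges lie on one path. Place independent copies $W_a$ of $W$ at its vertices. Give each edge $ab$ a factor $z(W_a)'\tilde z(W_b)$, where $z,\tilde z$ are admissible and may depend on the edge. Then the expected product of these factors is $O(m^\ell)$.
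\end{lemma}

\begin{proof}
We allow a bounded weight $f(W_a)$ at each vertex; the bound is then multiplied by the supremum norms of the weights. A loop is a weight of size $O(m)$ and adds one to $\ell$, so we may assume there are no loops.

Let $\mathsf Z$ be a tensor product of $j\ge1$ admissible vectors, the first of which is $z$. View a unit tensor $\mathsf Y$ as a matrix acting on the first factor. Then $\E\langle\mathsf Y,\mathsf Z\rangle^2\lesssim m^{j-1}\E|\mathsf Yz|^2\lesssim m^{j-1}$. So, for $|f|\le1$ and a second product $\tilde{\mathsf Z}$ of $k\ge1$ admissible vectors, Cauchy--Schwarz gives
\begin{equation}\label{eq:tens}
|\mathsf Z|\lesssim m^{j/2},\qquad |\E f\mathsf Z|\lesssim m^{(j-1)/2},\qquad \|\E f\mathsf Z\tilde{\mathsf Z}'\|\lesssim m^{(j+k-2)/2}.
\end{equation}

Call an ordering of the vertices \emph{good} if every vertex other than the first and last has both an earlier and a later neighbor. A good ordering from $s$ to $t$ exists whenever adding the edge $st$ leaves no cut vertex \cite{LEC}. Given a good ordering, integrate out the vertices in order. An intermediate vertex $a$ maps the tensor factors of its incoming edges to those of its outgoing edges, and acts as the identity on the other factors. By \eqref{eq:tens}, this map has norm $O(m^{(\deg a-2)/2})$. The first and last vertices each cost a further $\sqrt m$. Since $\sum_a(\deg a-2)/2=\ell-1$, the total is $O(m^\ell)$.

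For a general graph, fix a simple path containing all bridges, or a single vertex if there are none. Decompose the graph into blocks, the maximal connected subgraphs without a cut vertex. If some block contains no edge of the path, there is such a block $\mathcal K$ that meets the path and the other blocks in only one vertex $a$. This block is not a bridge. Detach one of its edges from $a$ and attach it to a new vertex $a^*$ carrying the same variable $W_a$. Adding the edge $aa^*$ gives a subdivision of $\mathcal K$, so there is a good ordering from $a$ to $a^*$.

Now hold $W_a$ fixed, integrate out the other vertices of $\mathcal K$, and use the first bound in \eqref{eq:tens} at $a$ and $a^*$. The result is at most a constant times $m$ to the power
\[
\tfrac12\deg_{\mathcal K}a+\sum_{b\in\mathcal K,\ b\ne a}\tfrac12(\deg b-2),
\]
which is the cycle rank of $\mathcal K$. We may therefore replace $\mathcal K$ by a weight at $a$. Cycle rank is additive over blocks, so this step can be repeated. At the end, either one vertex remains or every block contains an edge of the path. In the second case, joining the ends of the path leaves no cut vertex, and a good ordering exists.
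\end{proof}

\subsection{A polynomial approximation to the critic}

For $z\in\{x,u\}$ put $M_z=(\E_n-\E)zx'$. Define recursively
\[
y_1^z=\bar z,\qquad y_k^z=-M_z\lambda_{k-1}+\E_n[zq_k]\quad(k=2,3,4),\qquad \lambda_k=y_k^x,\quad \nu_k=y_k^u .
\]
Here $t_k\in\R^n$ has entries $x_i'\lambda_k$, and, entrywise,
\[
q_2=a_2t_1^2,\qquad q_3=2a_2t_1t_2+a_3t_1^3,\qquad q_4=a_2(2t_1t_3+t_2^2)+3a_3t_1^2t_2+a_4t_1^4 .
\]
If $t_l$ is given weight $l$, then $q_k$ is the part of weight $k$ in $\sum_{j=2}^4a_j(t_1+\dots+t_4)^j$. Finally put
\[
S=\sum_{j+l\in\{3,4\}}\lambda_j'\nu_l,\qquad \beta=\E S .
\]

\begin{lemma}[Means]\label{l:mean}
We have $\E\lambda_1=0$, $|\E\lambda_2|\lesssim n^{-1/2}$ and $|\E\lambda_3|\lesssim h^2$. There is a deterministic $b(\theta)\in\R^m$ with $|\sum_{k\le4}\E\lambda_k-b|\lesssim\omega$. The functions $b-(a_2-1)\tau/n$ and $\beta$ have supremum norm and Lipschitz constant $O(h^2)$ on $\Theta$. Those of $\tau$ are $O(m)$.
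\end{lemma}

\begin{proof}
Direct calculation gives
\begin{equation}\label{eq:l2}
\E\lambda_2=-\frac\tau n+a_2\frac{(n-1)\tau}{n^2}+a_2\frac{\E[x|x|^4]}{n^2}.
\end{equation}
Since $|\E[zf]|\lesssim\sup|f|$ for admissible $z$, this and \eqref{eq:rates} settle the claims involving $\tau$ and $\lambda_2$.

\emph{Tree sums.} Unfolding the recursion writes $y_k^z$ as a fixed linear combination of sums indexed by rooted trees. Each vertex has a sample index $i$, averaged over $1,\dots,n$. A leaf carries $z_i$. A vertex with one child carries $z_ix_i'-\E zx'$. A vertex with several children carries $z_i\otimes x_i\otimes\dots\otimes x_i$. Away from the root, $z=x$. Each edge contracts an $x$ factor of the parent with the $z$ factor of the child.

Call vertices of the first two kinds \emph{centered}. Each tree in $y^z_k$ has exactly $k$ of them. To represent $v'\lambda_k$, join the root to an extra vertex carrying the constant unit vector $v$, which is admissible. To represent $\lambda_j'\nu_l$, join the two roots. In either case, the centered vertices are the indexed vertices of degree at most two.

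Take one of these trees, with $k\in\{3,4\}$ centered vertices and $N$ indexed vertices. Group the index assignments by the partition of the vertices into classes of equal index. A partition with $N-\ell$ classes contributes $n^{-\ell}(1+O(1/n))$ times the expected contraction with independent classes. This vanishes if a centered vertex is alone in its class. For the remaining partitions $\ell\ge k/2$, so $\ell\ge2$.

Expand the centering at the vertices of degree two. Because $\E xx'=I$ and $\E ux'=0$, each resulting term is obtained by deleting some of these vertices and fusing their two edges. Discard the terms in which a leaf is now alone in its class, since they vanish. In each other term, merging the classes gives a connected graph of cycle rank at most $\ell$. If its bridges lie on a path, Lemma~\ref{l:graph} bounds its contribution by $O(h^\ell)$. The same bound holds for its derivative in $\theta$, because the term is multilinear and the derivatives of $x$ and $u$ are admissible.

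\emph{The exceptional terms.} Suppose the bridges do not lie on a path. Then three of them cut off three disjoint subtrees, each sharing no class with the rest of the tree. At least two of these do not contain $v$. Such a subtree is not a single leaf, so it has at least two centered vertices. As $k\le4$, this cannot occur in $S$ or in $v'\lambda_3$. In $v'\lambda_4$ it occurs only in the term $a_2\E_n[xt_2^2]$, with no vertex deleted, when the root and the two copies of $\lambda_2$ use disjoint sets of indices.

Write the three terms of \eqref{eq:l2} as $e_1,e_2,e_3$. Each comes from one tree and one partition, and has norm $O(h)$. The exceptional partitions contribute
\[
a_2\sum_{j,l}(1+O(1/n))\,\E[x(x'e_j)(x'e_l)]
\]
to $\E\lambda_4$. Since $|\E[x(x'e)(x'\tilde e)]|\lesssim\sqrt m|e||\tilde e|$, this has norm at most a constant times $\sqrt m(|\E\lambda_2|^2+h^2/n)\lesssim\omega$. Define $b$ as $\sum_k\E\lambda_k$ with this contribution removed.
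\end{proof}

\begin{lemma}[Fluctuations]\label{l:fluc}
Let $f_k\in\R^n$ have entries $x_i'(\lambda_k-\E\lambda_k)$. For $z\in\{x,u\}$:
\begin{enumerate}
\item[(a)] $\|f_1\|_\infty\prec\sqrt h$, and for $k=2,3,4$ we have $v'(\lambda_k-\E\lambda_k)\prec\omega$ and $\|f_k\|_\infty\prec h$;
\item[(b)] $|y_k^z|\prec h^{k/2}$ for $k\le3$, and $|y_4^z|\prec h^2+\omega$;
\item[(c)] $S-\beta\prec\sqrt h\,\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $(i)$ on $y_k^z$ or $\lambda_k$ means that it is computed with $x_i$ and $u_i$ set to zero. Let $\Delta y_k^z$ be the $m\times n$ matrix with columns $\Delta_iy_k^z=y_k^z-y_k^{z,(i)}$. Put $c_1=1$ and $c_k=\sqrt h$ for $k\ge2$. We show by induction that
\begin{equation}\label{eq:jac}
\max_i|\Delta_iy_k^z|\prec\omega,\qquad \|\Delta y_k^z\|\prec c_k/\sqrt n .
\end{equation}

We first record what \eqref{eq:jac} implies at a given $k$. By \eqref{eq:loo}, $v'(\lambda_k-\E\lambda_k)\prec c_k/\sqrt n$. The same bound holds for $v'(\lambda_k^{(i)}-\E\lambda_k)$, since $\omega\lesssim c_k/\sqrt n$. As $\lambda_k^{(i)}$ is independent of $x_i$, we may condition on $x_i$ and take $v$ in its direction. Adding $x_i'\Delta_i\lambda_k\prec h$ gives $\|f_k\|_\infty\prec c_k\sqrt h$. This is (a). For $k\le3$, Lemma~\ref{l:mean} gives $|x_i'\E\lambda_k|\lesssim\sqrt h$, and so $\|t_k\|_\infty\prec\sqrt h$.

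For $k=1$ we have $\Delta y_1^z=\mathbf z'/n$, and \eqref{eq:jac} holds. Let $k\ge2$. For $l<k$ consider the $n\times n$ matrix $P_l=\mathbf x\,\Delta\lambda_l$, whose $(j,i)$ entry is $x_j'\Delta_i\lambda_l$. By induction $\|P_l\|\prec1$, and all rows and columns of $P_l$ have Euclidean norm $\prec\sqrt h$.

Let $q_{k,j}^{(i)}$ be the polynomial $q_k$ evaluated at the numbers $x_j'\lambda_l^{(i)}=t_{l,j}-(P_l)_{ji}$. Put $Q_{ji}=q_{k,j}-q_{k,j}^{(i)}$. Then
\begin{equation}\label{eq:diff}
\Delta_iy_k^z=-M_z\Delta_i\lambda_{k-1}+\frac{z_i}{n}\big(q_{k,i}^{(i)}-x_i'\lambda_{k-1}^{(i)}\big)+\frac1n(\mathbf z'Q)_{\cdot i}.
\end{equation}
The first term satisfies \eqref{eq:jac} by \eqref{eq:bern}. So does the second, because the bracket is $\prec\sqrt h$.

The matrix $Q$ is a sum of terms, each an entrywise product of one or more matrices $P_l$, multiplied on the left by some matrices $\operatorname{diag}(t_l)$. Every term has at least two factors in all. A term with a single $P_l$ therefore has norm $\prec\sqrt h$. For the others we use the following bound on entrywise products, which follows from Cauchy--Schwarz:
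\[
\|P\circ\tilde P\|\le\max_j|P_{j\cdot}|\,\max_i|\tilde P_{\cdot i}|.
\]
It shows that they have norm $\prec h$. Hence $\|Q\|\prec\sqrt h$ and $\|\mathbf z'Q/n\|\prec\omega$. This proves \eqref{eq:jac} and (a).

For (b), we have $|\bar z|\prec\sqrt h$ by \eqref{eq:bil}. Next use the recursion, \eqref{eq:bern} and $\|t_1\|_\infty\prec\sqrt h$. Inductively, every monomial of $q_k$ except $t_2^2$ has $\|\cdot\|_n\prec h^{k/2}$. For that one, $t_2=f_2+\mathbf x\E\lambda_2$ gives $\|t_2^2\|_n\prec h^2+\sqrt h\,n^{-1/2}$.

For (c), the change in $\lambda_j'\nu_l$ on deleting observation $i$ is
\[
\lambda_j'\Delta_i\nu_l+\nu_l'\Delta_i\lambda_j-(\Delta_i\lambda_j)'\Delta_i\nu_l .
\]
By (b) and \eqref{eq:jac}, the Euclidean norm of these changes over $i$ is
\[
\prec(h^{j/2}c_l+h^{l/2}c_j)/\sqrt n+\sqrt n\,\omega^2 .
\]
For $j+l\in\{3,4\}$ this is $O(h/\sqrt n)=O(\sqrt h\,\omega)$. Apply \eqref{eq:loo}.
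\end{proof}

\subsection{The noise game}

\begin{lemma}\label{l:noise}
With probability tending to one, $\tilde\lambda(\theta)$ exists, is unique and is continuously differentiable on $\Theta$. Moreover, with $\tilde\nu=\E_n[u\rho'(\tilde\lambda'x)]$, we have $\partial_kN_n=\tilde\lambda'\tilde\nu$, and the following bounds hold for the suprema over $\theta$:
\begin{align}
&|\tilde\lambda|+|\bar x|+\|M_x\|+\max_i|\tilde\lambda'x_i|\prec\sqrt h,\qquad |\tilde\nu-\bar u|\prec h,\label{eq:n1}\\
&|J'(\tilde\lambda-\bar x-b)|\prec\omega,\label{eq:n2}\\
&|\partial_kN_n-\bar x'\bar u-\beta|\prec\sqrt h\,(h^2+\omega).\label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
The quantities bounded in \eqref{eq:bern} and Lemma~\ref{l:fluc}, including $J'(\lambda_k-\E\lambda_k)$, are Lipschitz in $\theta$ with deterministic constants that are polynomial in $n$. A union bound over a polynomially fine net makes those bounds hold for the suprema over $\Theta$. The rest of the argument is deterministic.

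Put $\lambda^*=\sum_{k\le4}\lambda_k$, $t^*=\sum_{k\le4}t_k$ and $R(t)=\rho'(t)-1+t$. We claim that
\begin{equation}\label{eq:rem}
\|R(t^*)-q_2-q_3-q_4\|_n\prec\omega .
\end{equation}
Write $t_1=f_1$, $t_2=f_2+\chi_2$, $t_3=f_3+\chi_3$ and $t_4=\chi_4$. By Lemmas~\ref{l:mean} and \ref{l:fluc}, each $\chi_l$ is $\mathbf x$ times a vector of norm $\prec n^{-1/2}$. Hence $\|\chi_l\|_n\prec n^{-1/2}$ and $\|\chi_l\|_\infty\prec\sqrt h$. In particular $\|t^*\|_\infty\prec\sqrt h$.

By Taylor's theorem, the function in \eqref{eq:rem} is bounded by a sum of absolute values of monomials, each with at least two factors and weight at least five. A monomial that contains some $\chi_l$ has norm $\prec n^{-1/2}\sqrt h=\omega$. A monomial in $f_1,f_2$ alone has norm $\prec h^{5/2}$. In any other monomial, bound one factor $f_3$ by $\|f_3\|_n\prec h^{3/2}$. The remaining factors have weight at least two, so their product is uniformly $\prec h$. Since $h^{5/2}\lesssim\omega$, this proves \eqref{eq:rem}.

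Let $F_z(\lambda)=\bar z-M_z\lambda+\E_n[zR(\lambda'x)]$. Then
\[
\E_n[x\rho'(\lambda'x)]=F_x(\lambda)-\lambda,\qquad \E_n[u\rho'(\lambda'x)]=F_u(\lambda).
\]
By \eqref{eq:rem} and $|M_z\lambda_4|\prec\omega$, we have $|F_z(\lambda^*)-\sum_ky_k^z|\prec\omega$. So the gradient of $\E_n\rho(\lambda'x)$ at $\lambda^*$ is $\prec\omega$.

On the ball of radius $n^{-1/2}$ about $\lambda^*$, all $|\lambda'x_i|$ are $\prec\sqrt h$. There the Hessian is at most $-I/2$, and $F_u$ has Lipschitz constant $\prec1$. The objective therefore has a strict local maximum $\tilde\lambda$ inside the ball, and
\begin{equation}\label{eq:close}
|\tilde\lambda-\lambda^*|+\Big|\tilde\nu-\sum_k\nu_k\Big|\prec\omega .
\end{equation}
By concavity, $\tilde\lambda$ is the unique global maximizer. It is continuously differentiable by the implicit function theorem. Now \eqref{eq:n1} and \eqref{eq:n2} follow from \eqref{eq:close} and Lemmas~\ref{l:mean} and \ref{l:fluc}.

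The envelope theorem gives $\partial_kN_n=\tilde\lambda'\E_n[\rho'(\tilde\lambda'x)\partial_kx]$. The first-order condition $\E_n[\rho'(\tilde\lambda'x)x]=0$ lets us replace $\partial_kx$ by $u$, so $\partial_kN_n=\tilde\lambda'\tilde\nu$. Expand this product using \eqref{eq:close}. The error, and the terms $\lambda_j'\nu_l$ with $j+l\ge5$, are $\prec\sqrt h(h^2+\omega)$. What remains is $\bar x'\bar u+S$, and Lemma~\ref{l:fluc}(c) gives \eqref{eq:n3}.
\end{proof}

\subsection{Proofs of the main results}

From now on, $\beta\in\R^p$ collects the values for all coordinates, and $\mathcal U$ is the $m\times p$ matrix with columns $u^{[k]}$. Define, at $\theta_0$,
\[
s_n=\kappa J'\bar x+\bar{\mathcal U}'\bar x,\qquad e_n=\kappa J'b+\beta,\qquad B_n=-nH^{-1}e_n .
\]

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemma~\ref{l:mean} gives $|e_n|\lesssim\kappa|1-a_2|h+h^2\lesssim A_n\sigma$. Hence $|V^{-1/2}B_n|\lesssim A_n$.

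\emph{Step 1: the linear terms.} By \eqref{eq:bil} and $\E u'x=0$, the processes $\kappa J'\bar x$ and $\bar{\mathcal U}'\bar x$ have $L^q$ norm $O(\sigma)$. Their increments between $\theta$ and $\tilde\theta$ have $L^q$ norm $O(\sigma|\theta-\tilde\theta|)$. Take $q>p$. By Kolmogorov's criterion, both processes divided by $\sigma$ are uniformly bounded in probability and stochastically equicontinuous. The functions $\kappa J'b$ and $\beta$ are bounded and Lipschitz with constants $O(\sigma)$. Lemma~\ref{l:noise} now gives
\begin{equation}\label{eq:sup}
\sup_\Theta\big(|\nabla N_n|+|\kappa J'\tilde\lambda|\big)=O_p(\sigma).
\end{equation}
It also gives, uniformly for $\theta,\tilde\theta$ in any shrinking neighborhood of $\theta_0$,
\begin{equation}\label{eq:loc}
\nabla N_n(\tilde\theta)+\kappa J(\theta)'\tilde\lambda(\theta)=s_n+e_n+o_p(\sigma).
\end{equation}

\emph{Step 2: adding the signal.} Put $\alpha=\tilde\lambda'd$ and $w=\E_n\rho'(\tilde\lambda'x)$. Uniformly on $\Theta$, we have $w=1+o_p(1)$, $|\alpha|=O_p(\sigma)|\delta|$ and $|\alpha|=o_p(1)|d|$.

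Let $\lambda=\tilde\lambda+\eta$, with $\sqrt m|\eta|$ below a small constant, and put $c=\alpha+\eta'd$. Then $\lambda'(x_i+d)=\tilde\lambda'x_i+\eta'x_i+c$. Expand $\rho$ to second order about $\tilde\lambda'x_i$. By the first-order condition and \eqref{eq:n1},
\begin{equation}\label{eq:tay}
\E_n\rho(\lambda'(x+d))-N_n=wc-\tfrac12\big(1+o_p(1)+O(\sqrt m|\eta|)\big)(|\eta|^2+c^2),
\end{equation}
uniformly in $\theta$ and $\eta$.

\emph{Step 3: the rate.} In \eqref{eq:tay}, take $\eta$ in the direction of $d$, with length a small constant times $\min(|d|,m^{-1/2})$. Since $|d|\lesssim1$, with probability tending to one,
\[
L_n(\theta)-N_n(\theta)\ge C^{-1}|d|\min(|d|,m^{-1/2})-C|\alpha|\qquad\text{for all }\theta .
\]
We have $L_n(\theta_0)=N_n(\theta_0)$. With \eqref{eq:sup} this gives
\[
L_n(\theta)-L_n(\theta_0)\ge|\delta|\Big\{C^{-1}\min\big(\kappa^2|\delta|,\ \kappa/\sqrt m\big)-O_p(\sigma)\Big\}.
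\]
By \eqref{eq:rates}, $\sigma=o(\kappa/\sqrt m)$. Also $1/n\le\sigma r$. It follows that $\hat\theta-\theta_0=O_p(r)$.

\emph{Step 4: the local expansion.} Fix $C_1$ and let $|\delta|\le C_1r$. Then $\sqrt m|d|\to0$ by \eqref{eq:rates}. For $|\eta|\le4|d|$, the right side of \eqref{eq:tay} is
\[
w\alpha+\eta'd-\tfrac12|\eta|^2+o_p(1)|d|^2 .
\]
For $d\neq0$, this is smaller on the sphere $|\eta|=4|d|$ than at $\eta=0$. By concavity, the supremum over all $\lambda$ is attained in this ball. Thus $L_n-N_n=w\alpha+(\frac12+o_p(1))|d|^2$. Together with \eqref{eq:loc}, this gives, uniformly for $|\delta|\le C_1r$,
\begin{equation}\label{eq:quad}
L_n(\theta)-L_n(\theta_0)=\delta'(s_n+e_n)+\frac{\delta'H\delta}{2n}+o_p(\sigma r).
\end{equation}
The quadratic is minimized at $\delta^*=-nH^{-1}(s_n+e_n)=O_p(r)$, and $\theta_0+\delta^*\in\Theta$ with probability tending to one. Compare its values at $\delta^*$ and at $\hat\theta-\theta_0$. Since $H/n\asymp\kappa^2I$ and $\sigma r=\kappa^2r^2$, we obtain
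\[
\hat\theta-\theta_0-B_n=-H^{-1}ns_n+o_p(r).
\]

\emph{Step 5: the limit law.} It remains to show that $(H+\Lambda)^{-1/2}ns_n\Rightarrow N(0,I_p)$. Take any sequence of unit vectors $v\in\R^p$. At $\theta_0$, put $j_0=\kappa Jv$ and $u=\mathcal Uv$. Then
\[
nv's_n=\sum_i\xi_i+\frac1n\sum_iu_i'x_i,\qquad \xi_i=x_i'(j_0+\bar u_{<i})+u_i'\bar x_{<i}.
\]
The second sum is centered and is $O_p(m/\sqrt n)=o_p(\sqrt m)$. The $\xi_i$ are martingale differences. Because $\E ux'=0$, their conditional variances are
\[
|j_0+\bar u_{<i}|^2+\bar x_{<i}'\,\E[uu']\,\bar x_{<i}.
\]
The sum of these has mean $v'(H+(1-1/n)\Lambda)v\asymp\mu^2+m$. By \eqref{eq:bil}, each term has standard deviation $O(\sigma)$. So the sum differs from its mean by $O_p(\mu+\sqrt m)=o_p(\mu^2+m)$.

Finally, admissibility and \eqref{eq:bil} give $\E\xi_i^4\lesssim m(\kappa^2+h)^2$. Hence $\sum_i\E\xi_i^4\lesssim h(\mu^2+m)^2$, which is Lyapunov's condition. The martingale central limit theorem \cite[Chapter 3]{HH} completes the proof.
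\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:eff}]
Assumption~\ref{a:mom} follows from (i) and (iii), since $\Sigma(\theta)\succeq\E[\phi\phi'\Var(Y-g(X;\theta)\mid Z)]$.

The norm $|\gamma(\theta)|$ is the norm of the projection of $\E[Y-g(X;\theta)\mid Z]$ onto the span of $\phi$. By (i) and (ii), the functions $\E[Y-g(X;\theta)\mid Z]/|\theta-\theta_0|$, $\theta\ne\theta_0$, form a relatively compact subset of $L^2(Z)$ that is bounded away from zero. The projections converge uniformly on this set. So Assumptions~\ref{a:id} and \ref{a:var} hold with $\mu^2=n$, and $A_n\to0$.

The matrix $H/n$ is the Gram matrix of the projections of the coordinates of $D/\Var(\epsilon\mid Z)$ onto the span of $\phi$, in the inner product weighted by $\Var(\epsilon\mid Z)$. Hence $H/n\to\mathcal I$. Since $\Lambda/n\to0$, we get $nV\to\mathcal I^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:test}]
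At $\theta_0$ we have $\hat\lambda=\Sigma^{-1/2}\tilde\lambda$. By the first-order condition, $\Sigma^{-1/2}\hat G$ is $w\kappa J$ plus the matrix with columns $\tilde\nu^{[k]}$. Lemma~\ref{l:noise}, \eqref{eq:loc} and $e_n=o(\sigma)$ give $\hat G'\hat\lambda=s_n+o_p(\sigma)$. By \eqref{eq:n1} and \eqref{eq:bil},
\[
n\hat G'\hat\Omega^{-1}\hat G=n(\kappa J+\bar{\mathcal U})'(\kappa J+\bar{\mathcal U})+o_p(\mu^2+m)=H+\Lambda+o_p(\mu^2+m).
\]
Step 5 above now gives the first claim. If $m=o(\mu^2)$, then $n\sigma r=O(1)$ and $H^{-1}\Lambda\to0$. By \eqref{eq:quad}, the second statistic equals $(ns_n)'H^{-1}(ns_n)+o_p(1)$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\emph{The assumptions.} In \eqref{eq:ex}, the residual at $\theta$ has conditional variance $(1-\delta)^2+\delta^2\E\zeta^2$, which is bounded below. So Assumption~\ref{a:mom} holds, with constants that do not depend on $c_0\le1$. The constants in the $O(h^2)$ bounds of Lemma~\ref{l:mean} therefore do not depend on $c_0$ either.

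Let $\varsigma_j\in[1,2]$ be the mean of $1+Z$ on the $j$th interval. Then $\gamma(\theta)=G\delta$ with $G_j=-\pi\varsigma_j/\sqrt m$, which gives Assumption~\ref{a:id}. At $\theta_0$,
\[
\Sigma=I,\qquad x=\phi\epsilon,\qquad \tau_j=\sqrt m\,\E\epsilon^3,\qquad u=-\phi\zeta-\pi\big(\phi(1+Z)-\E[\phi(1+Z)]\big),
\]
where $\phi=\phi(Z)$. Thus $\Lambda\ge m\E\zeta^2$, and Assumption~\ref{a:var} holds. Also $|V^{-1/2}B_n|\asymp|e_n|/\sigma$, with $e_n=G'b+\beta$.

\emph{The case $a_2\ne1$.} Here $A_n\asymp1$ forces $m\asymp\sqrt n$. By Lemma~\ref{l:mean}, $e_n=(a_2-1)G'\tau/n+O(h^2)$. The first term has order $\kappa h$, and it dominates because $\kappa\ge\sqrt h$. Since $\sigma\asymp\kappa/\sqrt n$, we get $|e_n|/\sigma\asymp m/\sqrt n\asymp1$.

\emph{A formula for $\beta$.} For the other case we need the leading term of $\beta$. Put
\[
\mathcal N=-\tfrac12\bar x'M_x\bar x+\tfrac13a_2\E_nt_1^3+\tfrac12|\lambda_2|^2+\tfrac14a_3\E_nt_1^4 .
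\]
Replace $x$ by $x+su$ throughout, keeping $M_x=\E_nxx'-I$, and let a dot denote the derivative at $s=0$. Then $\dot M_x=M_u+M_u'$ and $\dot t_1=\bar x'u+\bar u'x$, so that
\[
\dot\lambda_2=\nu_2-M_u'\bar x-M_x\bar u+2a_2\E_n[xt_1\dot t_1].
\]
The first two terms of $\mathcal N$ have derivative $\lambda_1'\nu_2+\lambda_2'\nu_1$. The last two have derivative $\lambda_1'\nu_3+\lambda_2'\nu_2+\lambda_3'\nu_1$. Thus $\dot{\mathcal N}=S$.

Expand $\E\mathcal N$ over partitions, as in Lemma~\ref{l:mean}. The vector $x+su$ has mean zero and covariance $I+O(s^2)$. So partitions in which a centered vertex is alone contribute nothing to the derivative. Those with $\ell\ge3$ contribute $O(h^3)$, by the argument of that lemma. Those with $\ell=2$ give the following coefficients of $n^{-2}$, up to $O(s^2)$, with $K,\tau,T$ computed for $x+su$:
\[
\begin{array}{ll}
\bar x'M_x\bar x: & K-m,\\
\E_nt_1^3: & 3K+T,\\
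\E_nt_1^4: & 3K,\\
|M_x\bar x|^2: & K-m+|\tau|^2+T,\\
(M_x\bar x)'\E_n[xt_1^2]\ \text{ and }\ |\E_n[xt_1^2]|^2: & |\tau|^2+2T\ \text{ each}.
\end{array}
\]
In the first row all three indices coincide. In the second, either all three leaves coincide, or one leaf coincides with the center and the other two with each other. In the remaining rows, the four centered vertices are paired in the three possible ways. Summing with the coefficients in $\mathcal N$ gives \eqref{eq:bart}. The factors $1+O(1/n)$ cost only $O(h^2/n)=O(h^3)$. Hence
\[
\beta=\frac1{n^2}\,\frac{d}{ds}\mathcal B(x+su)\Big|_{s=0}+O(h^3).
\]

\emph{The case $a_2=1$.} Now $\mathcal B=(1+\frac34a_3)K-T/6$. The derivative above is linear in $u$. By Lemma~\ref{l:graph}, the part of $u$ proportional to $\pi$ contributes $O(c_0m^2)$ to it. Along the other part, $x-s\phi\zeta=\phi(\epsilon-s\zeta)$, so
\[
K=m^2\,\E(\epsilon-s\zeta)^4,\qquad T=m^2\big(\E(\epsilon-s\zeta)^3\big)^2 .
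\]
By the choice of $\zeta$, their derivatives at zero are $0$ and $-6m^2\E\epsilon^3$. Also $|G'b|\lesssim c_0h^2$. Therefore
\[
e_n=h^2\big(\E\epsilon^3+O(c_0)+o(1)\big).
\]
For small enough $c_0$ this gives $|e_n|/\sigma\asymp h^2/\sigma=A_n\asymp1$.

In both cases $|V^{-1/2}B_n|$ is bounded away from zero, and Theorem~\ref{t:main} gives the final claim.
\end{proof}

\end{document}
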